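# Language-measure-theoretic Path Planning Under Amortized Uncertainty: A Short Proof & A Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the optimality theorem of Chattopadhyay, Cascone and Ray for the planner $\nu^\star$. For a small termination probability, the planner maximizes the chance of reaching the goal and minimizes the chance of collision. We assume that uncontrollable transitions can end the mission from every location, as they can in the amortized grid model. The guarantees for the recursive planner then follow from one balance equation. For sufficiently large goal weights, the recursion covers every feasible location, and the assembled plan, with measures scaled to be at most one, has no traps. The further published claim that the assembled plan is optimal for all admissible weights is false, as a six-cell workspace shows. We prove it when the first collision penalty is sufficiently small or zero, in which case a single optimization suffices.

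*Keywords:* Language Measure; Probabilistic Finite State Machines; Path Planning; Supervisory Control; Policy Iteration

## 1. Introduction & Motivation

This paper aims to explain, by elementary means, why language-measure-theoretic planning works when a robot cannot execute its moves exactly. The $\nu^\star$ planner [2] represents a workspace by a probabilistic automaton and disables moves so as to maximize a vector of language measures. Chattopadhyay, Cascone and Ray [1] added uncontrollable transitions to represent execution errors.

### 1.1. Reported Guarantees For The $\nu^\star$ Planner

The main result of [1] is that $\nu^\star$ optimizes the probabilities of success and of collision together [1, Prop. 5]. Its proof rests on the optimal control theory developed in [3].

Two further results turn this into a navigation scheme. A recursion enlarges the goal set until it contains every feasible location [1, Prop. 6]. The resulting vectors are then assembled into one plan, which is stated to detect feasibility, to have no local maxima, and to be optimal [1, Prop. 7]. The arguments use a Hahn decomposition of languages, an auxiliary automaton, and a concatenation of separately optimized stages.

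### 1.2. Related Methodology

The closest earlier ideas are the following.

- **Policy iteration** is due to Howard [4], and the passage to vanishing discount over finitely many policies to Blackwell [5]. Our Lemma 1 and Proposition 1 specialize their arguments. Chattopadhyay [6] has already compared measure optimization with policy iteration and noted its Blackwell optimality.
- **Dynamic programming for the probability of safe arrival** appears in [7, 8]. Chatterjee, Cinquemani and Lygeros [8, §3.1] observe that the size of the collision penalty does not affect the undiscounted problem when termination is certain. We use this idea to dispense with the recursion.
- **Hierarchical decomposition** is known to lose optimality when subproblems are optimized separately [9]. Our main counterexample is an instance of this effect.

### 1.3. Scope & Key Contributions

Our proofs use no result from [1, 2, 3]. They need neither stationary vectors and Cesàro limits nor the constructions listed in Section 1.1. The main simplification is to read the Bellman equation of the planner, Eq. (5), at a single state. Where the measure is positive, the equation forces an uphill transition. Next to the goal set, it forces the measure to be positive.

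We obtain Propositions 5–7 of [1], with a slightly weaker condition on the goal weight, subject to three qualifications. None of them can be dropped.

1. Optimality requires that the mission cannot be stalled forever. The amortized grid model of [1] has this property.
2. Goal weights above one must be scaled to one before the plan is assembled.
3. **The optimality claim for the assembled plan [1, Prop. 7(3)] is false as printed.** We prove it when the first goal weight is sufficiently large.

Section 2 treats the optimization algorithm, and Section 3 sets up the navigation model. Section 4 contains the main proofs, Section 5 the counterexamples, and Section 6 a summary.

## 2. Preliminaries: Supervised Automata & Their Measures

Consider a finite state set $Q$ with weights $\chi:Q\to\mathbb R$. Each state has finitely many outgoing transitions $q\xrightarrow{w}q'$, whose probabilities $w>0$ sum to one. Some transitions are controllable. A *supervisor* $S$ enables a subset of these and replaces each of the others by a self-loop of the same probability. Let $\Pi_S$ be the resulting stochastic matrix. Inequalities between vectors are elementwise.

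**Definition 1.** For a termination probability $\theta\in(0,1)$, the *measure* of $S$ is

$$\nu_S=\theta\sum_{t\ge0}(1-\theta)^t\,\Pi_S^t\chi. \tag{1}$$

This is the fixed point of the order-preserving contraction $F_Sf=\theta\chi+(1-\theta)\Pi_Sf$. Iterating $F_S$ therefore gives

$$F_Sf\ge f\ \Rightarrow\ \nu_S\ge f,\qquad F_Sf\le f\ \Rightarrow\ \nu_S\le f. \tag{2}$$

**Definition 2.** A supervisor *follows* a vector $f$ if it enables every controllable transition along which $f$ increases and disables every one along which $f$ decreases. Ties may be settled either way.

Enabling $q\xrightarrow{w}q'$ adds $w(f(q')-f(q))$ to $(\Pi_Sf)(q)$. Hence

$$S\text{ follows }f\ \Rightarrow\ F_Sf\ge F_Tf\ \text{ for every supervisor }T. \tag{3}$$

The $\nu^\star$ iteration starts with all transitions enabled. It replaces $S$ by the supervisor $S'$ that follows $\nu_S$ and enables ties, and it halts when $S'=S$.

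**Lemma 1.** *For fixed $\theta$, the iteration halts. Its final measure $\nu$ satisfies $\nu_T\le\nu$ for every supervisor $T$, with equality if $T$ follows $\nu$.*

*Proof.* By (3), $F_{S'}\nu_S\ge F_S\nu_S=\nu_S$, so $\nu_{S'}\ge\nu_S$ by (2). There are finitely many supervisors, so two successive measures eventually coincide. The supervisors computed from them coincide too, and the iteration halts.

The output $S$ follows $\nu=\nu_S$. Thus $F_T\nu\le F_S\nu=\nu$, which gives $\nu_T\le\nu$. If $T$ also follows $\nu$, then $F_T\nu=\nu$, so $\nu_T=\nu$. ∎

We call $\nu$ the *optimal measure*.

## 3. The Navigation Automaton Under Uncertain Execution

The $n$ states consist of free locations, blocked locations, and an absorbing collision state $q_\ominus$. Every blocked location leads to $q_\ominus$ with probability one. One free location $g$ is the goal, and it is absorbing. Every other free location $q$ has two kinds of transitions to locations:

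- uncontrollable *slips*, of total probability $u_q$;
- $m$ controllable *moves*, each of probability $(1-u_q)/m$.

Transitions of probability zero are discarded. Let $p$ be the smallest transition probability, and let $\gamma=1-\max_q u_q$ be the coefficient of dynamic deviation. A *path* is a sequence of consecutive transitions. It is *feasible* if it consists of moves between free locations.

**Definition 3.** Let $B$ be a set of free locations containing $g$, and let $\varepsilon\ge0$. The automaton $G(B,\varepsilon)$ is obtained by making the states of $B$ absorbing and setting $\chi=1$ on $B$, $\chi(q_\ominus)=-\varepsilon$, and $\chi=0$ elsewhere.

In this automaton every measure lies in $[-\varepsilon,1]$. It equals $1$ on $B$, is less than $1$ elsewhere, and is positive only at free locations.

**Remark 1.** The weights in [1] are $\chi_{\rm Goal}>0$ and $-1$. Dividing by $\chi_{\rm Goal}$ gives ours, with $\varepsilon=1/\chi_{\rm Goal}$, and changes no sign or decision. Also, [1] removes only the slips from $B$. Disabling all moves there attains the largest possible measure, $1$, so by Lemma 1 the optimal measure is the same as ours.

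Write $R_S(q)$ and $C_S(q)$ for the probabilities of reaching $g$ and $q_\ominus$ from $q$ under $S$.

**Definition 4.** A supervisor $S$ is *mission-optimal* if $R_S\ge R_T$ and $C_S\le C_T$ for every supervisor $T$.

For statements about mission-optimality we assume:

> **(H)** From every free location, some sequence of slips leads to the goal or to a blocked location.

In the amortized grid model of [1], slip probabilities do not depend on location, and obstacles enclose the workspace. There (H) follows from $\gamma<1$: repeat one slip until the robot meets an obstacle or the goal.

## 4. Optimal Planning Via A Balance Equation

We begin with the optimality theorem [1, Prop. 5].

**Proposition 1.** *Assume (H) and fix $\varepsilon\ge0$. There is $\theta_0>0$ such that, for $0<\theta<\theta_0$, every supervisor following the optimal measure of $G(\{g\},\varepsilon)$ is mission-optimal. In particular, this holds for the output of $\nu^\star$.*

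*Proof.* Slips cannot be disabled. So from any state and under any $S$, absorption occurs within $n$ steps with probability at least $p^n$. Hence $R_S+C_S=1$ and $\Pi_S^t\chi\to R_S-\varepsilon C_S$. The averages (1) have the same limit:

$$\lim_{\theta\to0}\nu_S=(1+\varepsilon)R_S-\varepsilon. \tag{4}$$

Thus $R_S(q)<R_T(q)$ implies $\nu_S(q)<\nu_T(q)$ for all small $\theta$. There are finitely many triples $(S,T,q)$, so one threshold $\theta_0$ serves for all of them.

A supervisor $S$ following the optimal measure has the largest measure, by Lemma 1. For $\theta<\theta_0$ it therefore has the largest $R_S$, and hence the smallest $C_S=1-R_S$. ∎

**Remark 2 (Choice of $\theta$).** In [1], each iteration uses a critical termination probability, specified so that lowering it changes no decision. The output is then that of Lemma 1 for all small $\theta$, and Proposition 1 applies to it.

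One can also avoid computing critical values. If all transition probabilities are multiples of $1/N$, then $\theta_0=(2N)^{-4n}$ works. Indeed, the mean absorption time is at most $nN^n$, so $\nu_S$ is within $(1+\varepsilon)\theta nN^n$ of its limit (4). Each $R_S$ solves a nonsingular integer system with absolute row sums at most $2N$. By Cramer's rule its entries have denominators at most $(2N)^n$. Unequal success probabilities thus differ by at least $(2N)^{-2n}$, which exceeds $2\theta nN^n$ for $\theta<\theta_0$.

### 4.1. Recursive Enlargement Of The Goal Set

Let $\nu$ be the optimal measure of $G(B,\varepsilon)$, for any $\theta\in(0,1)$, and let $S$ follow $\nu$. At a free location $q\notin B$, the identity $\nu=F_S\nu$ is the *balance equation*

$$\frac{\theta}{1-\theta}\,\nu(q)=\sum_{\text{moves }q\xrightarrow{w}q'}w\,\bigl(\nu(q')-\nu(q)\bigr)^+\;+\sum_{\text{slips }q\xrightarrow{w}q'}w\,\bigl(\nu(q')-\nu(q)\bigr), \tag{5}$$

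where $z^+=\max(z,0)$.

The recursion of [1] starts from $Q_0=\{g\}$. Round $k$ computes the optimal measure $\nu_k$ of $G(Q_{k-1},\varepsilon_k)$, with some $\theta_k\in(0,1)$, and sets

$$Q_k=\{q:\nu_k(q)>0\}\supseteq Q_{k-1}.$$

It stops at the first $K$ with $Q_K=Q_{K-1}$. We impose the condition

$$(1-\gamma)\,\varepsilon_k<\gamma/m\quad\text{for every }k. \tag{6}$$

This is implied by the condition $\chi^{[k]}_{\rm Goal}>\frac{m}{1-\theta_k}\bigl(\frac1\gamma-1\bigr)$ of [1, Prop. 6].

**Proposition 2.** *Under (6):*

1. *Every state with a move into $Q_{k-1}$ belongs to $Q_k$.*
2. *The recursion stops after $K\le n$ rounds.*
3. *Every state with a feasible path to $g$ belongs to $Q_K$.*

*Proof.* **Statement 1:** Suppose that $q$ has such a move but $\nu_k(q)\le0$. In (5), that move contributes at least $\gamma/m$, the other moves at least $0$, and the slips at least $-(1-\gamma)\varepsilon_k$. By (6) the right side is positive, while the left side is not, a contradiction.

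**Statement 2:** Every round but the last adds a state.

**Statement 3:** Since $Q_K=Q_{K-1}$, Statement 1 shows that a state with a move into $Q_K$ lies in $Q_K$. Apply this backwards along the path. ∎

### 4.2. The Assembled Plan & Its Execution

In the assembly of [1, Algorithm 4], a state receives its measure in the first round in which that measure is positive, and $1$ in each later round. With our scaling, the assembled plan is

$$A(q)=\begin{cases}K,&q=g,\\ K-k+\nu_k(q),&q\in Q_k\setminus Q_{k-1},\\ 0,&q\notin Q_K.\end{cases}$$

In the middle case $0<\nu_k(q)<1$. So $A$ ranks earlier rounds above later ones, and ranks the states added in round $k$ by $\nu_k$. If every goal weight is at most one, the unscaled assembly gives the same ranking.

**Proposition 3.**

1. *Under (6), $A(q)>0$ whenever $q$ has a feasible path to $g$.*
2. *If $A(q)>0$ and $q\ne g$, some transition from $q$ strictly increases $A$. Repeating such steps leads to $g$.*
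3. *Assume (H), $0\le\varepsilon_1<(p/2)^n$, and $\theta_1<\min(\theta_0,\frac12)$, where $\theta_0$ is given by Proposition 1 for $\varepsilon_1$. Then $Q_K=Q_1$, and every supervisor following $A$ is mission-optimal.*

*Proof.* **Statement 1:** This is Statement 3 of Proposition 2.

**Statement 2:** Let $q\in Q_k\setminus Q_{k-1}$. The left side of (5) for $\nu_k$ is positive, so some transition $q\to q'$ has $\nu_k(q')>\nu_k(q)>0$. Either $q'\in Q_{k-1}$, or $q'$ is added in round $k$ with a larger measure. In both cases $A(q')>A(q)$. A strictly increasing path cannot repeat a state, so it can be extended until it reaches $g$.

**Statement 3:** Let $P$ be the set of states with a path to $g$. By Statement 2, $Q_K\subseteq P$. With all moves enabled, any $q\in P$ reaches $g$ within $n$ steps with probability at least $p^n$. By (1) and Lemma 1,

$$\nu_1(q)\ge\bigl((1-\theta_1)p\bigr)^n-\varepsilon_1>0.$$

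Hence $Q_1=P=Q_K$. On $P$ we have $A=K-1+\nu_1$, and outside $P$ we have $A=0\ge\nu_1$.

A supervisor $S$ following $A$ therefore follows $\nu_1$ at every state of $P$. Change its decisions outside $P$ so that it follows $\nu_1$ everywhere. The goal is unreachable from those states, so neither $R_S$ nor $C_S=1-R_S$ changes. Now apply Proposition 1. ∎

**Remark 3.** Suppose that every slip duplicates a move, as for the circular robot of [1]. The ascent in Statement 2 can then be made by moves. Under (6), it follows that $A(q)>0$ exactly when $q$ has a feasible path to $g$. Moreover, every state reached from such a $q$ without decreasing $A$ has an ascending feasible path to $g$. These are the first two claims of [1, Prop. 7]. For other robots the ascent may use slips, as may the strings in the proof given in [1].

**Remark 4.** The choice $\varepsilon_1=0$ is allowed. Under (H) and for small $\theta$, a single optimization with no collision penalty thus gives a vector with all three desired properties. It is positive exactly where a path to the goal exists, it admits strict ascent from each such state other than $g$, and following it is mission-optimal.

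## 5. Verification That The Qualifications Are Needed

The examples use the planar grid with $m=8$ moves. All unlisted cells are blocked.

We compute optimal probabilities by the following test. Assume (H). Suppose that $f$ is $1$ on $B$, is $0$ at blocked locations and at $q_\ominus$, and makes the right side of (5) vanish at all other states. Then $\Pi_Tf\le f$ for every $T$, with equality if $T$ follows $f$. Since $\Pi_T^tf$ tends to the probability of reaching $B$, the vector $f$ is the largest such probability. As in (4), the optimal measure of $G(B,\varepsilon)$ tends to $(1+\varepsilon)f-\varepsilon$ as $\theta\to0$.

### 5.1. A Suboptimal Assembled Plan

**Proposition 4.** *There is an amortized grid model with six free cells in which, for all sufficiently small termination probabilities, the weight $\chi_{\rm Goal}=1$ satisfies the condition of [1, Prop. 6], but following the assembled plan is not mission-optimal.*

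*Proof.* Take the free cells

$$g=(0,0),\quad a=(1,1),\quad x=(2,1),\quad s=(3,0),\quad y=(2,-1),\quad b=(1,-1).$$

They form the cycle $g,a,x,s,y,b$, with no other adjacencies. Give each move probability $5/44$, the south-west slip $3/44$, and the north-east slip $1/44$. The only slips that avoid obstacles are $a\to g$ and $s\to y$ (south-west), and $y\to s$ (north-east).

Here $\gamma=10/11$. The condition of [1] reads $\chi_{\rm Goal}>0.8/(1-\theta)$, so we may take $\varepsilon_k=1$ in every round.

*Round 1.* The optimal probabilities $V$ of reaching $g$ are:

| State | Balance | $V$ |
|---|---|---|
| $a$ | $9V_a=8$ | $8/9$ |
| $b$ | $9V_b=5$ | $5/9$ |
| $x$ | $9V_x=5V_a$ | $40/81\approx0.494$ |
| $s$ | $9V_s=5V_x+3V_y$ | $3475/8748\approx0.397$ |
| $y$ | $14V_y=5V_b+6V_s$ | $1075/2916\approx0.369$ |

These equations use exactly the uphill moves of $V$, so the test applies. Since $\nu_1\to2V-1$, we get $Q_1=\{g,a,b\}$ for small $\theta_1$.

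*Round 2.* In the same way, the optimal probabilities $W$ of reaching $Q_1$ are:

| State | Balance | $W$ |
|---|---|---|
| $y$ | $9W_y=5+W_s$ | $655/1062\approx0.617$ |
| $x$ | $9W_x=5$ | $5/9\approx0.556$ |
| $s$ | $14W_s=5W_x+8W_y$ | $65/118\approx0.551$ |

All three exceed $1/2$. For small $\theta_2$, the set $Q_2$ thus contains every free cell, and $A(y)>A(x)>A(s)$.

*Execution.* The supervisor following $A$ enables exactly $a\to g$, $b\to g$, $x\to a$, $y\to b$, $s\to x$ and $s\to y$. Its success probabilities $r$ satisfy

$$r_b=\tfrac59,\qquad r_x=\tfrac{40}{81},\qquad 9r_y=5r_b+r_s,\qquad 14r_s=5r_x+8r_y.$$

Hence $r_s=200/531\approx0.377<V_s$. ∎

The second round values $a$ and $b$ equally, although $a$ is much safer. The concatenation argument of [1] overlooks this dependence on where the robot enters the previous goal set.

**Remark 5.** The execution rule in [1] can also be read as enabling only the steepest uphill move. This does not rescue the claim: the last equation becomes $9r_s=8r_y$, giving $r_s=200/657\approx0.304$. Even steepest ascent on $V$ itself is suboptimal here, because it disables $y\to s$ and so makes $(\Pi_TV)(y)<V_y$. This is why gradient following is understood as in Definition 2.

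### 5.2. A Trap In The Unscaled Assembly

Take the corridor of cells $(d,0)$, $0\le d\le3$, with the goal at $d=0$. Give each move probability $1/10$ and a southward slip probability $1/5$. Then $\gamma=4/5$, and $\chi_{\rm Goal}=9$ is admissible for small $\theta$.

The optimal success probability at cell $d$ is $3^{-d}$. The unscaled first-round measures at cells $1,2,3$ therefore tend to $7/3$, $1/9$ and $-17/27$. Cell $3$ is added in round two, with measure tending to $7/3$, and $K=3$.

The unscaled assembled values at cells $2$ and $3$ tend to $2+\frac19$ and $1+\frac73$. So for small $\theta$, cell $3$ is a strict local maximum.

### 5.3. Conflicting Objectives Without (H)

In the same corridor, keep the slip only at cell $1$, so that $\gamma<1$ still holds. From cell $3$, disabling every move gives collision probability zero. Any supervisor that can reach the goal from there visits cell $1$ with positive probability, and so can collide. No supervisor is mission-optimal.

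## 6. Summary & Future Research

Under (H), the optimality of $\nu^\star$ follows from monotone iteration and one limit. The growth of the recursion under (6), and the absence of traps in the scaled plan, follow from the signs in one balance equation. The assembled plan is not optimal in general. Under (H), it is optimal when the first collision penalty and termination probability are small enough, and one optimization then suffices.

One question left open here is how much success probability the assembled plan can lose at moderate goal weights, as a function of the number of rounds.

## References

[1] I. Chattopadhyay, A. Cascone, A. Ray, Formal-language-theoretic optimal path planning for accommodation of amortized uncertainties and dynamic effects, arXiv:1008.3760 (2010).

[2] I. Chattopadhyay, G. Mallapragada, A. Ray, $\nu^\star$: a robot path planning algorithm based on renormalised measure of probabilistic regular languages, Int. J. Control 82 (5) (2009) 849–867.

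[3] I. Chattopadhyay, A. Ray, Language-measure-theoretic optimal control of probabilistic finite-state systems, Int. J. Control 80 (8) (2007) 1271–1290.

[4] R. A. Howard, Dynamic Programming and Markov Processes, MIT Press, 1960.

[5] D. Blackwell, Discrete dynamic programming, Ann. Math. Statist. 33 (1962) 719–726.

[6] I. Chattopadhyay, Distributed self-organization of swarms to find globally $\epsilon$-optimal routes to locally sensed targets, arXiv:1104.4251 (2011).

[7] R. Alterovitz, T. Siméon, K. Goldberg, The stochastic motion roadmap: a sampling framework for planning with Markov motion uncertainty, in: Robotics: Science and Systems, 2007.

[8] D. Chatterjee, E. Cinquemani, J. Lygeros, Maximizing the probability of attaining a target prior to extinction, arXiv:0904.4143 (2009).

[9] T. G. Dietterich, Hierarchical reinforcement learning with the MAXQ value function decomposition, J. Artificial Intelligence Res. 13 (2000) 227–303.
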